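\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OWA}{{\textup{OWA}}}
\newcommand{\X}{{\mathcal{X}}}
\newcommand{\A}{{\mathcal{A}}}
\newcommand{\x}{\pmb{x}}
\newcommand{\z}{\pmb{z}}
\newcommand{\B}{\pmb{B}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\mom}[2]{\lVert #1\rVert_{L^{#2}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Regret Optimization over Matroids with Guarantees\\ Independent of the Number of Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base of a matroid, for example a spanning tree, has to be chosen under $K$ cost scenarios so that a norm of its vector of regrets is minimal. The approximation ratios known for this problem grow polynomially with $K$ or with the costs. We show that the $p$-norm of the regrets can be approximated within a constant factor for every fixed $p$ and every matroid. The algorithm runs in randomized polynomial time, and its ratio is $O(p^3)$ for $p\ge 2$. For ordered weighted averaging (OWA) of regrets with non-increasing weights, the same method reduces the known ratio $w_1K$ to $O(\log^3(2w_1K))$. The main tool is a procedure that recombines bases drawn from an arbitrary distribution, preserves their marginals, and controls the regret under every cost vector.
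\end{abstract}

\section{Introduction}

When the costs in an optimization problem are uncertain, they are often described by a list of $K$ scenarios. The \emph{regret} of a solution under a scenario is the amount by which its cost exceeds the optimum for that scenario. Each solution thus has a vector of $K$ regrets, which must be aggregated into one number. Taking the largest entry gives min-max regret optimization~\cite{KY97}. Taking a $p$-norm gives the distance to the ideal point, a standard criterion in multi-objective optimization~\cite{BGMS17}. Baak, Goerigk, Kasperski and Zieli\'nski~\cite{BGKZ23} proposed to use \emph{Ordered Weighted Averaging} (OWA)~\cite{YA88}, which includes the maximum, the average and the Conditional Value at Risk (CVaR).

If costs rather than regrets are aggregated, good algorithms are known for matroids. The min-max problem is approximable within $O(\log K/\log\log K)$~\cite{CVZ10}. The $p$-norm of the costs is approximable within $O(p)$, regardless of $K$~\cite{BCFM17} (see also~\cite{MS18}). These guarantees do not transfer to regret. Adding a large number to all costs makes every base almost optimal in terms of cost, and changes no regret.

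For regret, solving the problem with averaged costs gives the ratio $K$ for the maximum~\cite{ABV09}, $K^{1-1/p}$ for the $p$-norm, and $w_1K$ for OWA with non-increasing weights~\cite{KZ15,BGKZ23}. Scenario aggregation can save a constant factor~\cite{CG18}. Baak et al.\ transfer the $p$-norm guarantee of~\cite{BCFM17} to regret, under an additional assumption, at the price of a factor $\lVert\pmb b\rVert_p+1$, where $\pmb b$ is the vector of scenario optima. This leaves open whether the regret, like the cost, admits a ratio that depends on $p$ alone.

In this paper, we show that it does. For every matroid we obtain, in randomized polynomial time,
\begin{itemize}
\item the ratio $O(p^3)$ for the $p$-norm of the regrets when $p\ge2$, and a constant ratio for each fixed $p\in(1,2)$ (Theorem~\ref{thm:norm});
\item the ratio $O(\log^3(2w_1K))$ for OWA of the regrets with any non-increasing weights (Theorem~\ref{thm:owa}).
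\end{itemize}
For the CVaR over the worst $\alpha$-fraction of the scenarios we have $w_1K=1/\alpha$, so the second ratio is also independent of $K$. Some restriction on the feasible set is necessary. The guarantee of~\cite{BCFM17} was also claimed for shortest paths, but that claim is incorrect~\cite{MOT24}. Under a standard complexity assumption, shortest paths admit no constant ratio for any integer $p\ge2$~\cite{CMM26}.

Our approach writes the regret as the area under a step function, and bounds the width and the height of this function separately. A local search with an auxiliary potential, in the spirit of~\cite{KMSV98,FW14}, finds a distribution over bases with small widths and small expected regrets. The heights may still be large. Averaging a few bases and rounding the average by maximum entropy sampling~\cite{AGMOS17} reduces the heights, but it increases the widths, and logarithmically many rounds are needed. The key idea is to perform these rounds on small random changes of a common base. A round performed on changes of expected size $s$ loses only a factor $1+O(s)$ in the bound on the width. Since $s$ doubles from one round to the next, the total loss is a constant.

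Section~\ref{sec:prel} collects the known results that we use. Section~\ref{sec:problem} states the problem and describes the structure of the regret. The local search is given in Section~\ref{sec:local} and the recombination procedure in Section~\ref{sec:recomb}. The approximation results are derived in Section~\ref{sec:approx}, and open problems are listed in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prel}

We write $[K]=\{1,\dots,K\}$ and $[u]_+=\max\{0,u\}$. The $p$-norm of a vector is denoted by $\lVert\pmb v\rVert_p$. For a random variable we write $\mom{X}{k}=(\E|X|^k)^{1/k}$.

\begin{definition}[\cite{YA88}]
Let $\pmb w\in\Rset_+^K$ have entries summing to $1$. For $\pmb v\in\Rset^K_+$ with sorted entries $v_{(1)}\ge\dots\ge v_{(K)}$, let $\OWA_{\pmb w}(\pmb v)=\sum_{k\in[K]}w_kv_{(k)}$.
\end{definition}

We always assume $w_1\ge\dots\ge w_K$. Then $\OWA_{\pmb w}$ is monotone and subadditive, and it is not smaller than the average entry. Let $\Top_k(\pmb v)=v_{(1)}+\dots+v_{(k)}$. For each $\tau\ge0$,
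\begin{equation}
\label{eq:top}
\Top_k(\pmb v)\le k\tau+\sum_{i\in[K]}[v_i-\tau]_+ .
\end{equation}

The next two results concern matroids. The second holds because the generating polynomial of the bases is Lorentzian.

\begin{prop}[\cite{B69}]
\label{prop:brualdi}
For any bases $B,B'$ of a matroid there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $B-e+\pi(e)$ is a base for each $e\in B\setminus B'$.
\end{prop}

\begin{prop}[\cite{BH20,ALOV19}]
\label{prop:lorentz}
Let $B$ be a random base of a matroid on $[n]$, drawn with probability proportional to $\prod_{e\in B}\xi_e$, where all $\xi_e>0$. For each $S\subseteq[n]$, the sequence $\Pr(|B\cap S|=j)$, $j\ge0$, is log-concave and has no internal zeros. Given an independence oracle, $B$ can be sampled within total variation distance $\eta$ in time polynomial in the input size and $\log(1/\eta)$.
\end{prop}

We also need an estimate for averages of independent random variables.

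\begin{prop}
\label{prop:average}
There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge 2$ be real, and let $\bar X$ be the average of $m$ independent copies of $X$, where $\E X=0$. Assume that
\begin{enumerate}
\item[(a)] $\mom{X}{s}\le\sigma\sqrt s$ for all $s\in[2,k]$, or
\item[(b)] $m\ge k$ and $\mom{X}{s}\le\sigma s$ for all $s\in[2,k]$.
\end{enumerate}
Then $\mom{\bar X}{k}\le C_0\,\sigma\sqrt{k/m}$.
\end{prop}
\begin{proof}
By symmetrization and Lata{\l}a's estimate~\cite[Corollary~2]{L97}, $m\mom{\bar X}{k}$ is at most an absolute constant times
\[
\sup\Big\{\frac ks\Big(\frac mk\Big)^{1/s}\mom{X}{s}:\ \max\{2,k/m\}\le s\le k\Big\}.
\]
If $m\ge k$, then $(m/k)^{1/s}\le\sqrt{m/k}$, so the supremum is at most $\sigma\sqrt{km}$ in both cases. If $m<k$, then (a) and $s\ge k/m$ give the same bound.
\end{proof}

Let $\Phi$ be the class of convex nondecreasing functions $\phi:\Rset_+\to\Rset_+$ with $\phi(0)=0$. These functions are superadditive. We write $\phi'$ for the right derivative and put $\phi_a(u)=\phi(a+u)-\phi(a)$, so that $\phi_a\in\Phi$. Let $\Phi_p$ consist of those $\phi\in\Phi$ for which $\phi(\alpha u)\le\alpha^p\phi(u)$ whenever $\alpha\ge1$. This class is closed under nonnegative combinations and contains $u^p$. For $p\ge2$ and $\tau>0$ it also contains the $1$-Lipschitz function
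\[
\psi^{\tau}(u)=\int_0^u\min\{1,(v/\tau)^{p-1}\}\,dv ,
\]
which satisfies
\begin{equation}
\label{eq:psi}
\psi^\tau(u)\le\frac{u^p}{p\,\tau^{p-1}},\qquad
[u-\tau]_+\le\psi^\tau(u)\le 2^{-p}u+[u-\tau/2]_+ .
\end{equation}
The last inequality follows from the first one for $u\le\tau/2$, and then from the Lipschitz property.

\section{Problem formulation}
\label{sec:problem}

Let $\X\subseteq\{0,1\}^n$ be the set of characteristic vectors of the bases of a matroid with rank function $\rk$, given by an independence oracle. We identify a base with its vector. The scenarios $\pmb c_1,\dots,\pmb c_K\in\Rset^n_+$ are the rows of a matrix $\pmb C$. Following~\cite{BGKZ23}, we are also given a vector $\pmb b$ such that $\pmb C\x\ge\pmb b$ for all $\x\in\X$, and we consider the problems
\[
p\textsc{-norm}~\mathcal P:\ \min_{\x\in\X}\lVert\pmb C\x-\pmb b\rVert_p,
\qquad
\textsc{Owa}~\mathcal P:\ \min_{\x\in\X}\OWA_{\pmb w}(\pmb C\x-\pmb b).
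\]
The symbol $\lVert\cdot\rVert$ stands for either criterion.

Let $R_i(\x)=\pmb c_i^T\x-\min_{\z\in\X}\pmb c_i^T\z$ and $\pmb R(\x)=(R_i(\x))_{i\in[K]}$. Then $\pmb C\x-\pmb b$ is the sum of $\pmb R(\x)$ and a fixed nonnegative vector. By monotonicity and subadditivity, a $\rho$-approximate minimizer of $\lVert\pmb R(\x)\rVert$ is $(\rho+1)$-approximate for every admissible $\pmb b$. Hence we only minimize $\lVert\pmb R(\x)\rVert$. We denote an optimal base by $\x^o$ and its value by $\mathrm{OPT}$.

The greedy algorithm computes $W=\min_{\x\in\X}\sum_iR_i(\x)$, and $W/K\le\mathrm{OPT}\le W$. If $W=0$, the problem is solved. Otherwise, by trying $O(\log 2K)$ values, we may assume that we know a number $V\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Whenever values are guessed, we stop the runs that fail or exceed their time bound, and return the best base found.

We now describe the regret $R$ under a single cost vector $\pmb c$. Number the elements so that $c_1\le\dots\le c_n$. Each $t\in[n-1]$ is called a \emph{level}, and its \emph{length} is $\lambda_t=c_{t+1}-c_t$. The \emph{deficit} of $\x\in\operatorname{conv}\X$ at level $t$ is
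\[
d_t(\x)=\rk([t])-\sum_{e\le t}x_e\in[0,n].
\]
Deficits are affine in $\x$, and they are integers when $\x$ is a base. All deficits of the greedy base are zero, so summation by parts gives the well-known formula
\begin{equation}
\label{eq:regret}
R(\x)=\sum_t\lambda_t\,d_t(\x).
\end{equation}

\begin{definition}
For $f\in\Rset_+^{n-1}$, $h\ge0$ and $\phi\in\Phi$, let
\[
L(f,h)=\sum_{t:\,f_t>h}\lambda_t,\qquad T(f)=L(f,0),\qquad Q_\phi(f)=\int_0^\infty\phi(L(f,h))\,dh .
\]
We call $T(f)$ the \emph{width} of $f$. We abbreviate $T(d(\x))$ and $Q_\phi(d(\x))$ to $T(\x)$ and $Q_\phi(\x)$.
\end{definition}

For example, suppose that two of four items with costs $0,1,3,7$ must be selected. The lengths are $1,2,4$, and the base $\{3,4\}$ has deficits $1,2,1$. Its regret is $9$, its width is $7$, and $Q_\phi=\phi(7)+\phi(2)$.

In general, $Q_\phi=R$ for $\phi(u)=u$, and $R(\x)\le nT(\x)$. If the entries of $f$ are multiples of $1/q$, then $L(f,h)=T(f)$ for $h<1/q$, and so
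\begin{equation}
\label{eq:width}
\phi(T(f))\le q\,Q_\phi(f).
\end{equation}
For a set $Z$ of levels, $f^Z$ denotes $f$ with the entries outside $Z$ replaced by zero, and $\bar Z$ is the complement of $Z$.

\begin{prop}
\label{prop:Q}
Let $\phi\in\Phi$, let $f\ge0$ have support $Z$, and let $a=T(f)$.
\begin{enumerate}
\item[(a)] $Q_\phi$ is monotone, positively homogeneous and concave, hence superadditive.
\item[(b)] There are numbers $\omega_t\in[0,\phi'(a)]$ such that $Q_\phi(f)=\sum_{t\in Z}\omega_t\lambda_tf_t$ and, for all $g\ge0$,
\[
Q_\phi(g)\le\sum_{t\in Z}\omega_t\lambda_tg_t+Q_{\phi_a}(g^{\bar Z}).
\]
\item[(c)] $Q_\phi(f+g)\le Q_\phi(f)+Q_{\phi_a}(g)$ for all $g\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
Given an ordering of the levels, assign to them consecutive intervals $I_t$ of length $\lambda_t$, starting at $0$. As $\phi'$ is nondecreasing,
\[
\sum_tg_t\int_{I_t}\phi'=\int_0^\infty\Big(\sum_{t:\,g_t>h}\int_{I_t}\phi'\Big)dh\ \ge\ Q_\phi(g),
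\]
with equality if the ordering sorts $g$ non-increasingly. So $Q_\phi$ is a minimum of linear functions with nonnegative coefficients, which gives (a).

For (b), put $Z$ first, sorted by $f$, and then $\bar Z$, sorted by $g$. Let $\omega_t$ be the average of $\phi'$ on $I_t$, or zero if $\lambda_t=0$.

Applying (b) to $f+g$ gives $Q_\phi(f+g)\le Q_\phi(f)+\phi'(a)\sum_{t\in Z}\lambda_tg_t+Q_{\phi_a}(g^{\bar Z})$. The middle term is at most $Q_{\phi_a}(g^Z)$, so (c) follows from superadditivity.
\end{proof}

\section{Finding a distribution over bases of small width}
\label{sec:local}

In this section, we minimize $Q_\phi$ by local search. Concavity is useful here. A single exchange may raise and lower many positive deficits, but by Proposition~\ref{prop:Q}(b) only the net effect of all exchanges matters. We use the following inequality, valid for $\phi\in\Phi_p$ and $a,u\ge0$:
\begin{equation}
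\label{eq:growth}
\phi(a+u)\le\tfrac32\phi(a)+\phi(4pu).
\end{equation}
Indeed, if $a\ge3pu$, then $\phi(a+u)\le e^{1/3}\phi(a)$, and otherwise $a+u\le4pu$.

\begin{prop}
\label{prop:exchange}
For each $\x\in\X$ there are bases $\x^1,\dots,\x^m$, $m\le n$, each obtained from $\x$ by one exchange, such that $\sum_l(\x^l-\x)=\x^o-\x$ and, for every cost vector and every $\phi\in\Phi_p$,
\[
\sum_{l\in[m]}\big(Q_\phi(\x^l)-Q_\phi(\x)\big)\le-\tfrac12Q_\phi(\x)+\phi(4pR(\x^o)).
\]
\end{prop}
\begin{proof}
Take the exchanges of Proposition~\ref{prop:brualdi}, and apply Proposition~\ref{prop:Q}(b) with $f=d(\x)$. For $t\notin Z$ we have $d_t(\x^l)\in\{0,1\}$ and $\sum_ld_t(\x^l)=d_t(\x^o)$. Thus $Q_{\phi_a}(d(\x^l)^{\bar Z})=\phi_a(u_l)$ for some $u_l\ge0$ with $\sum_lu_l=\sum_{t\notin Z}\lambda_td_t(\x^o)$. The sum in the statement is therefore at most
\[
\sum_{t\in Z}\omega_t\lambda_t\big(d_t(\x^o)-d_t(\x)\big)+\sum_l\phi_a(u_l)\le-Q_\phi(\x)+\phi_a(R(\x^o)).
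\]
Here we used $\omega_t\le\phi'(a)$, the inequality $\phi'(a)u\le\phi_a(u)$, and the superadditivity of $\phi_a$. By~\eqref{eq:growth}, $\phi_a(R(\x^o))\le\frac12\phi(a)+\phi(4pR(\x^o))$. By~\eqref{eq:width}, $\phi(a)\le Q_\phi(\x)$.
\end{proof}

Let $Q^i_\phi$ denote $Q_\phi$ for scenario $\pmb c_i$.

\begin{prop}
\label{prop:mixture}
Let $\phi\in\Phi_p$ be efficiently computable. Let $\Gamma>0$ and $D$ be given such that $\sum_i\phi(4pR_i(\x^o))\le\Gamma$, and $\phi(u)\le8\Gamma$ implies $u\le DV$. In time polynomial in the input size and $D$, one can compute a distribution $\nu$ over bases with
\[
\lVert\E_\nu\pmb R\rVert\le9V,\qquad\sum_{i\in[K]}\E_\nu Q^i_\phi\le9\Gamma .
\]
\end{prop}
\begin{proof}
For $\pmb v\ge\pmb 0$ we have $\lVert\pmb v\rVert=\max_{\pmb y\in Y}\pmb y^T\pmb v$ with $Y\subseteq[0,1]^K$. For the $p$-norm, $Y$ is the nonnegative part of the dual unit ball. For OWA, it is the convex hull of the permutations of $\pmb w$. Given $\pmb y\in Y$, let
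\[
\Psi_{\pmb y}(\x)=\frac1V\,\pmb y^T\pmb R(\x)+\frac1\Gamma\sum_iQ^i_\phi(\x).
\]
By Proposition~\ref{prop:exchange}, $\sum_l(\Psi_{\pmb y}(\x^l)-\Psi_{\pmb y}(\x))\le2-\Psi_{\pmb y}(\x)/2$. As long as $\Psi_{\pmb y}(\x)>8$, some exchange multiplies $\Psi_{\pmb y}$ by at most $1-\frac1{4n}$. So local search finds, in polynomial time, a base $\x(\pmb y)$ with $\Psi_{\pmb y}\le8$. By~\eqref{eq:width}, its widths are at most $DV$, and hence its regrets are at most $nDV$.

Now run online gradient ascent~\cite{Z03} on $Y$, answering the iterate $\pmb y_m$ with the payoff vector $\pmb R(\x(\pmb y_m))/V\in[0,nD]^K$. After $O((nDK)^2)$ rounds, the average payoff is at least that of the best fixed $\pmb y\in Y$ minus $1$. Let $\nu$ be uniform on the bases $\x(\pmb y_m)$. Averaging the inequalities $\Psi_{\pmb y_m}(\x(\pmb y_m))\le8$ gives $\lVert\E_\nu\pmb R\rVert/V+\sum_i\E_\nu Q^i_\phi/\Gamma\le9$.
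\end{proof}

A base drawn from $\nu$ need not be good. Multiplying all deficits by $h$ multiplies $Q_\phi$ only by $h$, while it may multiply $\phi(R)$ by $h^p$. The next section removes such large deficits.

\section{Recombination of bases}
\label{sec:recomb}

In this section, $p\ge2$ and $\nu$ is an arbitrary distribution over bases, with mean $\x^*$. The procedure that we describe does not look at the costs. In its analysis we fix an arbitrary cost vector and write $r=R(\x^*)$.

\subsection{The procedure}

For $\x\in\operatorname{conv}\X$, let $\mu_{\x}$ be the distribution of maximum entropy among the distributions on $\X$ with mean $\x$. The second part of the next proposition is known in greater generality~\cite{SV19}; we include a short argument.

\begin{prop}
\label{prop:entropy}
If $\B\sim\mu_{\x}$, then $\mom{R(\B)}{k}\le k\,(R(\x)+T(\x))$ for all $k\ge2$. Moreover, $\mu_{\x}$ can be sampled within total variation distance $\eta$ in time polynomial in the input size and $1/\eta$.
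\end{prop}
\begin{proof}
For $\pmb\gamma\in\Rset^n$, let $\mu^{\pmb\gamma}(\B)$ be proportional to $e^{-\pmb\gamma^T\B}$, and let $F(\pmb\gamma)=\pmb\gamma^T\x+\ln\sum_{\B\in\X}e^{-\pmb\gamma^T\B}$. By convex duality, $\inf F$ is the entropy of $\mu_{\x}$, so $F(\pmb\gamma)-\inf F$ is the relative entropy of $\mu_{\x}$ with respect to $\mu^{\pmb\gamma}$. By Pinsker's inequality, $\mu_{\x}$ is a limit of distributions $\mu^{\pmb\gamma}$.

By Proposition~\ref{prop:lorentz}, the law $(\pi_j)_{j\ge0}$ of $d_t(\B)$ under $\mu^{\pmb\gamma}$ is log-concave without internal zeros. Let $m$ be its mean, and let $(\bar\pi_j)_{j\ge0}$ be the geometric law with mean $m$. Unless the two laws coincide, $\{j:\pi_j>\bar\pi_j\}$ is an interval $\{j_1,\dots,j_2\}$. Let $\ell$ be the affine function that agrees with $j^k$ at $j_1$ and $j_2+1$. Then
\[
\sum_j(\pi_j-\bar\pi_j)j^k=\sum_j(\pi_j-\bar\pi_j)(j^k-\ell(j))\le0 .
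\]
The geometric law is stochastically smaller than the exponential law with mean $1+m$, so $\mom{d_t(\B)}{k}\le k(1+m)$. Passing to the limit, $\mom{d_t(\B)}{k}\le k(1+d_t(\x))$ under $\mu_{\x}$. If $d_t(\x)=0$, then $d_t(\B)=0$ almost surely. The first claim now follows from~\eqref{eq:regret} and the triangle inequality.

For the second claim, view $\pmb\gamma$ as a cost vector with regret $R^{\pmb\gamma}$. Then $F(\pmb\gamma)=R^{\pmb\gamma}(\x)+\ln\sum_{\B}e^{-R^{\pmb\gamma}(\B)}$, and the sum is at least $1$. Truncating all lengths of $\pmb\gamma$ at $n+\ln(1/\epsilon)$ does not increase the first term, and adds at most $\epsilon$ to the sum. Hence $F$ has an $\epsilon$-minimizer in a box of side $n(n+\ln(1/\epsilon))$. The function $F$ is convex, and its gradient $\x-\E_{\mu^{\pmb\gamma}}\B\in[-1,1]^n$ can be estimated by Proposition~\ref{prop:lorentz}. Projected gradient descent thus finds a $2\epsilon$-minimizer $\pmb\gamma$ with probability $1-\epsilon$, in time polynomial in $n$ and $1/\epsilon$. We take $\epsilon=\eta^2/9$ and sample from $\mu^{\pmb\gamma}$ within distance $\eta/3$.
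\end{proof}

We use the parameters
\[
N=\lceil(16C_0)^2\rceil,\qquad q=N\lceil p\rceil,\qquad J=\lceil\log_2(2qn)\rceil,\qquad s_j=2^{\,j+1-J}\quad(0\le j\le J).
\]
Thus $N$ is an absolute constant, $s_0\le1/(qn)$ and $s_J=2$. Let $\X_q$ be the set of averages of $q$ bases, not necessarily distinct. For $\x\in\X_q$, we define random points $\A_j(\x)\in\X_q$ recursively. Every call uses fresh randomness.

\begin{itemize}
\item $\A_0(\x)$ is a base drawn from $\nu$ with probability $s_0$, and is $\x$ otherwise.
\item $\A_{j+1}(\x)$ is computed in three steps.
\begin{enumerate}
\item For each $l\in[N]$, let $\x'_l=\A_j(\x)$ and $\x''_l=\A_j(\x'_l)$.
\item Let $\z=\frac1N\sum_{l\in[N]}\x''_l$.
\item Return the average of $q$ independent bases drawn from $\mu_{\z}$.
\end{enumerate}
\end{itemize}

The procedure draws $\x_0$ from $\nu$, sets $\x_{m+1}=\A_J(\x_m)$ for $0\le m<J$, and returns $\hat\x=\x_J$ together with its $q$ bases. It makes $O(qJ(2N)^J)=(qn)^{O(1)}$ draws. We analyze it with exact draws. By Proposition~\ref{prop:entropy}, it has a polynomial-time implementation whose output is within total variation distance $1/10$ of $\hat\x$.

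By induction on $j$,
\begin{equation}
\label{eq:mean}
\E\A_j(\x)=\theta_j\x+(1-\theta_j)\x^*,\qquad\theta_j=(1-s_0)^{2^j}.
\end{equation}
We have $1-\theta_j\le s_j$ and $\theta_J\le e^{-2}\le1/4$. Also, $\E\x_m=\x^*$ for all $m$.

\subsection{Bounding the width}

We compare the width created by $\A_j$ with a random variable $U_j$ that does not depend on the starting point. With probability $qs_0n$, let $U_0=L(d(\B),h)$, where $\B\sim\nu$ and $h$ is uniform on $[0,n]$. Otherwise let $U_0=0$. Then let
\begin{equation}
\label{eq:U}
U_{j+1}=\begin{cases}\text{a sum of $2N$ independent copies of $U_j$}&\text{with probability }1/N,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
These variables are independent of the procedure. They satisfy $\E\phi(U_0)=qs_0\E_\nu Q_\phi$ and $\E U_j=qs_jr$.

\begin{prop}
\label{prop:width}
Let $\x\in\X_q$, $\phi\in\Phi$, and let $Z$ be a set of levels. Put $f=d(\x)^Z$, $a=T(f)$ and $f'=d(\A_j(\x))^Z$. Then
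\begin{equation}
\label{eq:step}
q\,\E Q_\phi(f')\le\theta_j\,q\,Q_\phi(f)+\E\phi_a(U_j).
\end{equation}
\end{prop}
\begin{proof}
\emph{Reduction to $f=0$.} Fix $j$ and assume that~\eqref{eq:step} holds whenever $f=0$. For general $f$, let $Z_1$ be its support and $Z_2=Z\setminus Z_1$. Write $\phi_a(u)=\phi'(a)u+\chi(u)$, where $\chi\in\Phi$. By Proposition~\ref{prop:Q}(b),
\[
Q_\phi(f')\le\sum_{t\in Z_1}\omega_t\lambda_tf'_t+\phi'(a)\sum_{t\in Z_2}\lambda_tf'_t+Q_\chi\big((f')^{Z_2}\big).
\]
By~\eqref{eq:mean}, the first two terms have total expectation at most $\theta_jQ_\phi(f)+\phi'(a)s_jr$. Since $d(\x)^{Z_2}=0$, the third has expectation at most $\E\chi(U_j)/q$. As $qs_jr=\E U_j$, we obtain~\eqref{eq:step}.

\emph{An addition rule.} Call a random vector $g\ge0$ \emph{dominated} by a random variable $U$ if its entries are multiples of $1/q$ and $q\,\E Q_\phi(g)\le\E\phi(U)$ for all $\phi\in\Phi$. We claim that then, for each bounded $U'\ge0$ independent of $g$ and $U$,
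\begin{equation}
\label{eq:add}
\E\big[q\,Q_\phi(g)+\phi_{T(g)}(U')\big]\le\E\phi(U+U').
\end{equation}
Let $\tilde\phi(u)=\E\phi(u+U')-\E\phi(U')$. Then $\tilde\phi\in\Phi$, and $\tilde\phi\ge\phi$ by superadditivity. The argument for~\eqref{eq:width} gives $q\,Q_{\tilde\phi}(g)\ge q\,Q_\phi(g)+(\tilde\phi-\phi)(T(g))$. Moreover, $(\tilde\phi-\phi)(a)=\E\phi_a(U')-\E\phi(U')$ for each $a$. So the left side of~\eqref{eq:add} is at most
\[
q\,\E Q_{\tilde\phi}(g)+\E\phi(U')\le\E\tilde\phi(U)+\E\phi(U')=\E\phi(U+U').
\]

\emph{Induction on $j$.} Let $f=0$. For $j=0$, monotonicity gives $q\,\E Q_\phi(f')\le qs_0\E_\nu Q_\phi=\E\phi(U_0)$.

Assume the proposition for $j$, and consider $\A_{j+1}(\x)$. Each $d(\x'_l)^Z$ is dominated by $U_j$. Apply~\eqref{eq:step} at the point $\x'_l$, and then~\eqref{eq:add}. This shows that $g_l=d(\x''_l)^Z$ is dominated by a sum of two independent copies of $U_j$. The vectors $g_1,\dots,g_N$ are independent. We add them one at a time, using Proposition~\ref{prop:Q}(c) and~\eqref{eq:add}, and find that $\sum_lg_l$ is dominated by a sum of $2N$ independent copies of $U_j$. Finally, the output has conditional mean $\z$, and $Q_\phi$ is concave and homogeneous. Hence
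\[
q\,\E Q_\phi(f')\le q\,\E Q_\phi\big(d(\z)^Z\big)=\frac qN\,\E Q_\phi\Big(\sum_lg_l\Big)\le\E\phi(U_{j+1}).\qedhere
\]
\end{proof}

We record two consequences. Let $T^+(\x,\x')$ be the total length of the levels with $d_t(\x)=0<d_t(\x')$. Taking $Z=\{t:d_t(\x)=0\}$ and using~\eqref{eq:width}, we get
\begin{equation}
\label{eq:new}
\E\phi\big(T^+(\x,\A_j(\x))\big)\le\E\phi(U_j).
\end{equation}
Next, suppose that $\E\phi(a+U_J)\le\frac32\phi(a)+\Delta$ for all $a\ge0$. Taking all levels as $Z$ and using~\eqref{eq:width}, we get $q\,\E Q_\phi(\x_{m+1})\le\frac34q\,\E Q_\phi(\x_m)+\Delta$. Therefore
\begin{equation}
\label{eq:stationary}
q\,\E Q_\phi(\x_m)\le\max\{q\,\E_\nu Q_\phi,\ 4\Delta\}\qquad\text{for all }m.
\end{equation}

The following bound does not depend on the depth $J$ of the recursion. The functional that it uses is taken from~\cite{L97}. Let $C_1=8(N+2)$.

\begin{prop}
\label{prop:moments}
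Let $U'_0\ge0$ satisfy $\E U'_0\le s_0\Lambda$ and $\E(U'_0)^p\le s_0\Lambda^p$, where $\Lambda>0$. Define $U'_j$ from $U'_0$ by~\eqref{eq:U}, and let $a_0=C_1p\Lambda$. Then for all $j\le J$, $\phi\in\Phi_p$ and $a\ge0$,
\[
\mom{U'_j}{p}\le a_0,\qquad\E\phi(a+U'_j)\le\tfrac32\phi(a)+\tfrac32\phi(a_0).
\]
\end{prop}
\begin{proof}
Let $u_j=\E(1+U'_j/a_0)^p-1$. By considering $v\le1/p$ and $v>1/p$, we see that $(1+v)^p-1\le2pv+(2pv)^p$. Thus $u_0\le4s_0/C_1=2^{-J}/(N+2)$. Since $1+v+v'\le(1+v)(1+v')$ for $v,v'\ge0$, independence gives
\[
u_{j+1}\le\frac{(1+u_j)^{2N}-1}N\le\frac{e^{2Nu_j}-1}{N}\le\frac{2u_j}{1-Nu_j}\qquad\text{if }Nu_j<1 .
\]
By induction, $u_j\le1/(2^{J-j}(N+2)-N)\le1/2$ for all $j\le J$. The first claim follows from $v^p\le(1+v)^p-1$. For the second, let $\bar a=\max\{a,a_0\}$ and use $\phi(a+U'_j)\le\phi(\bar a)(1+U'_j/a_0)^p$.
\end{proof}

\subsection{Bounding the regret}

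We now show that the averaging in step~2 keeps the regret comparable to the width.

\begin{prop}
\label{prop:height}
Suppose that $\mom{T(\x_m)}{p}\le H$ for all $m$, and $\mom{T^+(\x,\A_j(\x))}{p}\le H$ for all $\x\in\X_q$ and $j\le J$. Then $\mom{R(\hat\x)}{p}\le3r+5NH$.
\end{prop}
\begin{proof}
Let $\bar R_j(\x)=\theta_jR(\x)+(1-\theta_j)r$, which is the mean of $R(\A_j(\x))$. Let $\beta_0=2n\sqrt p$ and $\beta_{j+1}=\beta_j/2+N/4$. We prove by induction that, for all $\x\in\X_q$ and $k\in[2,p]$,
\begin{equation}
\label{eq:noise}
\mom{R(\A_j(\x))-\bar R_j(\x)}{k}\le\sqrt{k/p}\;\sigma_j(\x),\qquad
\sigma_j(\x)=\tfrac14(R(\x)+r)+\beta_j(T(\x)+H).
\end{equation}
For $j=0$, the left side is at most $2n\mom{T(\A_0(\x))}{p}\le2n(T(\x)+H)$, which suffices.

Assume~\eqref{eq:noise} for $j$. Fix $\x$, and write $\rho=R(\x)+r$, $\zeta=T(\x)+H$ and $\sigma=\sigma_j(\x)$. We follow the three steps of $\A_{j+1}(\x)$.

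\emph{Step 1.} We have $\mom{R(\x'_l)}{p}\le\rho+\sigma$ and $\mom{T(\x'_l)}{p}\le\zeta$. Hence $\mom{\sigma_j(\x'_l)}{p}\le\frac14(2\rho+\sigma)+2\beta_j\zeta\le3\sigma$. Since $\theta_{j+1}=\theta_j^2$,
\[
R(\x''_l)-\bar R_{j+1}(\x)=\big(R(\x''_l)-\bar R_j(\x'_l)\big)+\theta_j\big(R(\x'_l)-\bar R_j(\x)\big).
\]
We apply~\eqref{eq:noise} to both terms, to the first one conditionally on $\x'_l$. The left side therefore has $L^k$-norm at most $4\sigma\sqrt{k/p}$ for all $k\in[2,p]$.

\emph{Step 2.} By Proposition~\ref{prop:average}(a) and the choice of $N$,
\[
\mom{R(\z)-\bar R_{j+1}(\x)}{k}\le\tfrac14\sigma\sqrt{k/p}.
\]
In particular, $\mom{R(\z)}{p}\le\rho+\sigma/4$. Also, $T(\z)\le T(\x)+\sum_l\big(T^+(\x,\x'_l)+T^+(\x'_l,\x''_l)\big)$, so $\mom{T(\z)}{p}\le2N\zeta$.

\emph{Step 3.} Condition on $\z$. By Propositions~\ref{prop:entropy} and~\ref{prop:average}(b), the difference $R(\A_{j+1}(\x))-R(\z)$ has conditional $L^k$-norm at most
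\[
2C_0\sqrt{k/q}\,\big(R(\z)+T(\z)\big)\le\tfrac18\sqrt{k/p}\,\big(R(\z)+T(\z)\big).
\]
Together with Step 2, the left side of~\eqref{eq:noise} for $j+1$ is at most $\sqrt{k/p}$ times
\[
\frac\sigma4+\frac18\Big(\rho+\frac\sigma4+2N\zeta\Big)\le\frac\sigma2+\frac\rho8+\frac{N\zeta}4=\sigma_{j+1}(\x).
\]
This proves~\eqref{eq:noise}.

We have $\beta_J\le2^{-J}\beta_0+N/2\le N$ and $\theta_J\le1/4$. Applying~\eqref{eq:noise} with $k=p$, conditionally on $\x_m$, gives
\[
\mom{R(\x_{m+1})}{p}\le\tfrac12\mom{R(\x_m)}{p}+\tfrac54r+2NH .
\]
Since $\mom{R(\x_0)}{p}\le nH\le2^JH$, the proposition follows.
\end{proof}

We can now state the guarantee of the procedure. Part (a) is used for $p$-norms, and part (b) for OWA.

\begin{thm}
\label{thm:recomb}
There is an absolute constant $C$ such that the following holds for every matroid, every distribution $\nu$ over its bases and every $p\ge2$. The point $\hat\x\in\X_q$ has the same mean as $\nu$, and for every cost vector, with $r=\E_\nu R$,
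\begin{enumerate}
\item[(a)] $\mom{R(\hat\x)}{p}\le Cp\,\big(qr+(q\,\E_\nu Q_{u^p})^{1/p}\big)$;
\item[(b)] $\E[R(\hat\x)-Cp\tau]_+\le C\big(\E_\nu Q_{[u-\tau]_+}+2^{-p}r\big)$ for every $\tau\ge qr$.
\end{enumerate}
\end{thm}
\begin{proof}
If $r=0$, then $R(\hat\x)=0$ almost surely. So let $r>0$.

(a) Apply Proposition~\ref{prop:moments} with $U'_0=U_0$, $\phi(u)=u^p$ and $\Lambda=qr+(q\,\E_\nu Q_{u^p})^{1/p}$. By~\eqref{eq:width} and~\eqref{eq:stationary}, $\E T(\x_m)^p\le6a_0^p$. By~\eqref{eq:new}, $\mom{T^+(\x,\A_j(\x))}{p}\le a_0$. Now use Proposition~\ref{prop:height} with $H=6a_0$.

(b) Let $G=\E_\nu Q_{[u-\tau]_+}$ and $\tau'=2C_1p\tau$. We first bound the contribution of large widths. Split $U_0$ into $U'_0=\min\{U_0,\tau\}$ and $U''_0=[U_0-\tau]_+$. The recursion~\eqref{eq:U} is linear, so $U_J=U'_J+U''_J$, where $\E U''_J=2qG$. Proposition~\ref{prop:moments} applies to $U'_0$ with $\Lambda=(qr\tau^{p-1})^{1/p}\ge qr$. Let $\phi=\psi^{\tau'}$. By~\eqref{eq:psi}, $\phi(a_0)\le2^{1-p}C_1qr$ and $\E_\nu Q_\phi\le2^{-p}r+G$. As $\phi$ is $1$-Lipschitz,
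\[
\E\phi(a+U_J)\le\tfrac32\phi(a)+3\cdot2^{-p}C_1qr+2qG\qquad\text{for all }a\ge0.
\]
Thus~\eqref{eq:stationary} and~\eqref{eq:psi} give
\begin{equation}
\label{eq:long}
\E Q_{[u-\tau']_+}(\hat\x)=O(G+2^{-p}r).
\end{equation}

Next we bound the contribution of large deficits. Fix a level $t$ and let $d^*_t=d_t(\x^*)$. Consider the auxiliary cost vector that equals $0$ on $[t]$ and $1$ elsewhere. Its regret is $d_t$, and its width is the indicator of $d_t>0$. By~\eqref{eq:width} and~\eqref{eq:new} with $\phi(u)=u$, Proposition~\ref{prop:height} applies to it with $H=(2qd^*_t)^{1/p}$. Since $q=O(p)$, there is an absolute constant $C_2\ge1$ with
\[
\E\, d_t(\hat\x)^p\le C_2^p\,d^*_t(1+d^*_t)^{p-1}.
\]
Let $C_3=4C_2^2$. From $[u-h]_+\le u^p/h^{p-1}$ and $p\ge2$ we get
\begin{equation}
\label{eq:high}
\E\big[d_t(\hat\x)-C_3(1+d^*_t)\big]_+\le2^{-p}d^*_t .
\end{equation}

Finally, by~\eqref{eq:regret},
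\[
R(\hat\x)\le\sum_t\lambda_t\min\{d_t(\hat\x),C_3\}+C_3r+\sum_t\lambda_t\big[d_t(\hat\x)-C_3(1+d^*_t)\big]_+ .
\]
The first sum equals $\int_0^{C_3}L(d(\hat\x),h)\,dh$, which is at most $C_3\tau'+Q_{[u-\tau']_+}(\hat\x)$. As $C_3(\tau'+r)=O(p\tau)$, the claim follows from~\eqref{eq:long} and~\eqref{eq:high}.
\end{proof}

\section{Approximation algorithms for matroidal problems}
\label{sec:approx}

The algorithm is the same for both criteria. It computes $\nu$ by Proposition~\ref{prop:mixture}, runs the recombination procedure, and returns any one of the $q$ bases whose average is $\hat\x$. Regrets are nonnegative, so the returned base $\B$ satisfies
\begin{equation}
\label{eq:final}
\pmb R(\B)\le q\,\pmb R(\hat\x).
\end{equation}
It suffices to bound $\E\lVert\pmb R(\hat\x)\rVert$. By Markov's inequality, the implemented algorithm is within twice the resulting bound with probability at least $2/5$. Repetition makes the failure probability exponentially small.

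\subsection{The $p$-norm criterion}

\begin{thm}
\label{thm:norm}
If $\mathcal P$ is a matroidal problem and $p\ge2$, then $p\textsc{-norm}~\mathcal P$ is approximable within $O(p^3)$ in randomized polynomial time, for every admissible $\pmb b$. For each fixed $p\in(1,2)$, it is approximable within a constant.
\end{thm}
\begin{proof}
We may assume $p\le2+\log_2K$, because the norms with larger exponents differ from this one by a factor of at most $2$. Apply Proposition~\ref{prop:mixture} with $\phi(u)=u^p$, $\Gamma=(4pV)^p$ and $D=32p$. Theorem~\ref{thm:recomb}(a), applied to each scenario, and Minkowski's inequality give
\[
\E\lVert\pmb R(\hat\x)\rVert_p\le\Big(\sum_i\E R_i(\hat\x)^p\Big)^{1/p}\le Cp\,\big(9qV+(9q)^{1/p}\,4pV\big)=O(p^2)\,V .
\]
By~\eqref{eq:final}, the ratio is $O(p^3)$.

Let $p\in(1,2)$. In the proof of Theorem~\ref{thm:recomb}(a), the assumption $p\ge2$ is needed only for the two uses of Proposition~\ref{prop:average} in Proposition~\ref{prop:height}. Choose the constant $N$ so that $N^{1-1/p}\ge64$, and prove~\eqref{eq:noise} for $k=p$ only. Replace Proposition~\ref{prop:average} by the von Bahr--Esseen inequality $\mom{\bar X}{p}\le2m^{1/p-1}\mom{X}{p}$~\cite{BE65}, and use Proposition~\ref{prop:entropy} with $k=2$. The bounds in Steps 2 and 3 then remain valid, and the rest of the proof is unchanged.
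\end{proof}

\subsection{The OWA criterion}

We use the threshold enumeration of Chakrabarty and Swamy~\cite{CS19} to pass from OWA to a sum of convex functions.

\begin{thm}
\label{thm:owa}
If $\mathcal P$ is a matroidal problem, then $\textsc{Owa}~\mathcal P$ with non-increasing weights is approximable within $O(\log^3(2w_1K))$ in randomized polynomial time, for every admissible $\pmb b$.
\end{thm}
\begin{proof}
Let $p=2+\log_2(w_1K)$. Below, $k$ ranges over the powers of two in $[K]$. Let $\alpha_k=w_k-w_{2k}$, where $w_j=0$ for $j>K$. We have $\OWA_{\pmb w}=\sum_{j\in[K]}(w_j-w_{j+1})\Top_j$, and $\Top_k\le\Top_j\le2\Top_k$ for $k\le j<2k$. Hence
\begin{equation}
\label{eq:dyadic}
\sum_k\alpha_k\Top_k(\pmb v)\le\OWA_{\pmb w}(\pmb v)\le2\sum_k\alpha_k\Top_k(\pmb v).
\end{equation}
In particular, $\sum_k\alpha_kk\le1$. Moreover, $\sum_k\alpha_k=w_1\le2^p/K$, so
\begin{equation}
\label{eq:small}
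2^{-p}\sum_k\alpha_k\sum_iv_i\le\OWA_{\pmb w}(\pmb v).
\end{equation}

Let $\tau_k$ be the smallest of the numbers $V,2V,4V,\dots$ that is at least the $k$-th largest regret of $\x^o$. All these regrets are at most $KV$. So $(\tau_k)$ is a monotone sequence of length $O(\log2K)$ over $O(\log2K)$ values. There are $K^{O(1)}$ such sequences, and we try them all. The correct one satisfies
\begin{equation}
\label{eq:guess}
\sum_k\alpha_kk\tau_k\le3V,\qquad\sum_i[R_i(\x^o)-\tau_k]_+\le\Top_k(\pmb R(\x^o)).
\end{equation}

Let $\phi=\sum_k\alpha_k\psi^{8p\tau_k}\in\Phi_p$. By~\eqref{eq:psi}, $\psi^{8p\tau_k}(4pu)\le4p(2^{-p}u+[u-\tau_k]_+)$. Together with \eqref{eq:dyadic}--\eqref{eq:guess}, this gives $\sum_i\phi(4pR_i(\x^o))\le\Gamma$ for $\Gamma=8pV$. Since $\phi(u)\ge(u-16pKV)/K$, we can take $D=80pK$. Proposition~\ref{prop:mixture} and~\eqref{eq:psi} yield a distribution $\nu$ such that $\pmb r=\E_\nu\pmb R$ and $G_{ik}=\E_\nu Q^i_{[u-8p\tau_k]_+}$ satisfy
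\[
\OWA_{\pmb w}(\pmb r)\le9V,\qquad\sum_k\alpha_k\sum_iG_{ik}\le72pV .
\]

Fix $k$ and let $\bar\tau_k=q(\tau_k+r_{(k)})\ge8p\tau_k$. Apply~\eqref{eq:top} with the threshold $Cp\bar\tau_k$. For the $k$ scenarios with the largest $r_i$, use $\E R_i(\hat\x)=r_i$. For the other scenarios $\bar\tau_k\ge qr_i$, so Theorem~\ref{thm:recomb}(b) applies. We obtain
\[
\E\Top_k(\pmb R(\hat\x))\le Cpq\big(k\tau_k+\Top_k(\pmb r)\big)+\Top_k(\pmb r)+C\sum_i\big(G_{ik}+2^{-p}r_i\big).
\]
Multiplying by $\alpha_k$, summing, and using \eqref{eq:dyadic}--\eqref{eq:guess}, we get $\E\,\OWA_{\pmb w}(\pmb R(\hat\x))=O(p^2)V$. By~\eqref{eq:final}, the ratio is $O(p^3)$.
\end{proof}

\begin{cor}
\label{cor:cvar}
For every matroid and every $\ell\in[K]$, the average of the $\ell$ largest regrets is approximable within $O(\log^3(2K/\ell))$ in randomized polynomial time.
\end{cor}

A polylogarithmic dependence on $w_1K$ cannot be avoided. Min-max regret spanning tree with $K_0$ scenarios is hard to approximate within $O(\log^{1-\epsilon}K_0)$ for any $\epsilon>0$, unless NP has quasi-polynomial algorithms~\cite{KZ11} (randomized ones, if the approximation algorithm is randomized). Repeating each scenario $\ell$ times turns it into the problem of Corollary~\ref{cor:cvar}, with $w_1K=K_0$. The choice $\ell=K_0$ gives $w_1=1/\sqrt K$, the case singled out as open in~\cite{BGKZ23}. For matroids, the best ratio in this case thus lies between $\log^{1-\epsilon}K$ and $O(\log^3K)$.

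\subsection{Strongly base orderable matroids}

A matroid is \emph{strongly base orderable} if the bijection in Proposition~\ref{prop:brualdi} can be chosen so that every subset of its exchanges gives a base. Uniform, partition, laminar and transversal matroids have this property, so it covers the selection problem. Here no recombination is needed.

\begin{thm}
\label{thm:sbo}
For strongly base orderable matroids, $p\textsc{-norm}~\mathcal P$ is approximable within $O(p)$, and $\textsc{Owa}~\mathcal P$ with non-increasing weights within $O(\log(2w_1K))$, in deterministic polynomial time.
\end{thm}
\begin{proof}
Let $\x^1,\dots,\x^m$ be the single exchanges of such a bijection from $\x$ to $\x^o$. Fix a scenario, and write $R=R(\x)$ and $R^o=R(\x^o)$. Let $u^+$ and $u^-$ be the total increase and the total decrease of the regret over these exchanges. Performing all decreasing exchanges gives a base, so $0\le R-u^-=R^o-u^+$. For $\phi\in\Phi_p$, convexity and~\eqref{eq:growth} give
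\[
\sum_l\big(\phi(R(\x^l))-\phi(R)\big)\le\phi(R+u^+)+\phi(R-u^-)-2\phi(R)\le-\tfrac12\phi(R)+2\phi(4pR^o).
\]
As in Proposition~\ref{prop:mixture}, local search finds a base with $\sum_i\phi(R_i(\x))\le8\Gamma$. With $\phi$ and $\Gamma$ from Theorem~\ref{thm:norm}, this means $\lVert\pmb R(\x)\rVert_p=O(p)V$. With those from Theorem~\ref{thm:owa}, inequalities \eqref{eq:top}, \eqref{eq:psi}, \eqref{eq:dyadic} and~\eqref{eq:guess} give $\OWA_{\pmb w}(\pmb R(\x))\le2(24pV+8\Gamma)=O(p)V$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that, over the bases of any matroid, the $p$-norm of the regrets can be approximated within a factor that depends only on $p$. Subtracting the vector $\pmb b$ from the costs therefore does not destroy constant-factor approximability. For OWA, the ratio is polylogarithmic in $w_1K$, and this is best possible up to the exponent.

We do not know the correct exponent. In particular, it is open whether the ratios of Theorem~\ref{thm:sbo} hold for spanning trees. Our algorithm for general matroids is randomized, and its constants and running time are too large for practical use, so a simpler deterministic algorithm would be of interest.

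\end{document}
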